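# Projection-free Online Convex Optimization with Adversarial Constraints: $\sqrt T$ Regret in Linear Time and Near-Linear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization with adversarial constraints when the decision set $\mathcal X\subset\mathbb R^d$ is available only through linear optimization. Online conditional gradient methods use one oracle call and $O(d)$ time per round, and $O(d)$ memory. Their regret and cumulative constraint violation (CCV) are $\tilde O(T^{3/4})$. Cutting-plane methods recover the rate $\sqrt T$, up to factors polynomial in $d$, but they store $d\times d$ matrices.

We show that the matrices are unnecessary. Our randomized policy makes one oracle call and $O(d)$ arithmetic operations per round, stores $O(d\log T)$ numbers, and has regret and CCV at most $\mathrm{poly}(d,\log T)\sqrt T$ with high probability. The set is an arbitrary compact convex set, the functions may be nonsmooth, and the adversary may be adaptive. The policy computes no projections onto $\mathcal X$. It controls regret through the volume of a convex body of affine functions, and replaces a stored preconditioner by random walks run at several resolutions.

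## 1 Introduction

In Constrained Online Convex Optimization (COCO), a learner picks $x_t\in\mathcal X$ on each round $t=1,\dots,T$. An adversary then reveals a convex cost $f_t$ and a convex constraint $g_t$. For a benchmark $x^\star\in\mathcal X$ with $g_t(x^\star)\le0$ for all $t$, the performance measures are
$$
\mathrm{Regret}_T(x^\star)=\sum_{t=1}^T\big(f_t(x_t)-f_t(x^\star)\big),\qquad
\mathrm{CCV}_T=\sum_{t=1}^T g_t(x_t)^+ .
$$
Taking $g_t=0$ gives standard Online Convex Optimization (OCO). With one projection per round, Sinha and Vaze (2024) make both quantities $\tilde O(\sqrt T)$.

Projection-free methods use linear optimization over $\mathcal X$ instead. The Online Conditional Gradient (OCG) algorithm of Hazan and Kale (2012) has regret $O(T^{3/4})$. For COCO, Garber and Kretzu (2024) obtained this regret with CCV $O(T^{7/8})$. Sarkar et al. (2026), whose paper is our starting point, and Wang et al. (2025) lowered the CCV to $\tilde O(T^{3/4})$. Sarkar et al. point to the optimality of the exponent $3/4$ as an open question. Matching lower bounds for dimension-free guarantees have since been proved (Weibel et al., 2026; M. Sinha, 2026; Aggarwal, 2026).

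Once factors polynomial in $d$ are allowed, there is a standard route to $\sqrt T$: simulate each projection by cutting planes (see Lee et al., 2018), holding the action fixed while the simulation runs. This takes memory at least quadratic in $d$, whereas OCG keeps a few vectors. For related problems, the query efficiency of cutting planes provably requires superlinear memory (Marsden et al., 2022; Blanchard, 2024). One might therefore expect a policy with the resources of OCG to be confined to an exponent above $1/2$. We prove that it is not.

### 1.1 Our contributions

1. We give an OCO policy with one oracle call and $O(d)$ operations per round, $O(d\log T)$ memory, and regret $\mathrm{poly}(d,\log T)\sqrt T$ (Theorem 2.3). The exponent $1/2$ is optimal even with unlimited computation. To our knowledge, the best published exponent for general sets and costs, with near-linear memory and polynomial dependence on $d$, was $3/4$.
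2. We obtain the same rate for regret and CCV in COCO, with the same resources (Theorem 3.2).
3. The proof develops two tools. One is a volumetric potential whose gradient can be estimated from oracle answers with $O(d)$ memory. The other is a multiresolution strategy that profits from any sufficiently large movement of the cumulative gradient. That profit pays for the errors in estimating the gradient of the potential.

The degree of the polynomial in $d$ is large, and we have not optimized it. The result settles the dependence on the horizon. It does not give a practical replacement for OCG. Appendix A discusses related work and credits the tools we borrow.

## 2 Preliminaries: A Low-Memory OCO Algorithm

**Assumption 2.1 (Convexity and Lipschitzness).** The set $\mathcal X\subset\mathbb R^d$ is nonempty, compact and convex, with diameter at most $D$. All functions are convex, and the subgradients shown to the learner have Euclidean norm at most $G$. They may be chosen after seeing $x_t$. The parameters $G$, $D$ and $T\ge2$ are known.

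**Assumption 2.2 (LP oracle).** The only access to $\mathcal X$ is a fixed measurable map that sends $v$ to a minimizer of $\langle v,\cdot\rangle$ over $\mathcal X$.

A *step* consists of at most one oracle call and $O(d)$ arithmetic operations, including square roots, comparisons, and uniform or Gaussian draws. Memory is counted in real numbers. The algorithm uses ordinary vector operations and encodes nothing in the digits of a number.

**Theorem 2.3.** *There is an absolute constant $C$ with the following property. For every $\delta\in(0,1/2)$, there is a randomized policy that always plays in $\mathcal X$, takes one step per round, stores $O(d\log T)$ numbers, and with probability at least $1-\delta$ satisfies*
$$
\mathrm{Regret}_t(x^\star)\le GD\,\big(d+\log(T/\delta)\big)^{C}\sqrt T
\qquad\text{for all }t\le T,\ x^\star\in\mathcal X .
$$

This section describes the policy, and Appendix B contains the proofs. Rescale so that $G=D=1$, and take one oracle answer as the origin. Write $\|\cdot\|$ and $\mathbb B$ for the Euclidean norm and unit ball, and put $n=d+1$. Let $N$ be the least power of two with
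$$
N\ge C_0\big(d+\log_2(T/\delta)\big),
$$
where $C_0$ is a sufficiently large absolute constant. We first allow $N^{O(1)}$ steps per round and consider linear costs $\langle\nabla_t,\cdot\rangle$ with $\|\nabla_t\|\le1$. Appendix B.1 removes both simplifications.

### 2.1 The Ledger and Its Volume

Fix a horizon $H\le T$ and put $\mathcal Y=\mathcal X+H^{-1/2}\mathbb B$. One oracle call, followed by a shift of length $H^{-1/2}$, optimizes a linear function over $\mathcal Y$. We form *virtual actions* $y_t\in\mathcal Y$ as convex combinations of these shifted answers. Alongside every combination we store the same combination of the unshifted answers. This gives the real action $x_t\in\mathcal X$, with $\|x_t-y_t\|\le H^{-1/2}$.

Identify an affine function $\phi$ with the vector in $\mathbb R^n$ for which $\phi(u)=\langle\phi,(1,u)\rangle$. Inequalities between affine functions are understood on $\mathcal Y$. Let
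$$\mathcal C=\{\alpha(1,u):\alpha\ge0,\ u\in\mathcal Y\}.$$
To *play* a nonzero $z=\alpha(1,u)\in\mathcal C$ means to take $y_t=u$. The function $a_t(u)=\langle\nabla_t,u-y_t\rangle$ then satisfies
$$
\langle a_t,z\rangle=0,\qquad \|a_t\|\le3,\qquad \max_{u\in\mathcal Y}|a_t(u)|\le3. \tag{1}
$$

The *ledger* is the affine function $\lambda+\sum_{s\le t}a_s$, where $\lambda$ is a constant that the algorithm may raise. While the ledger is positive, the virtual actions have regret less than $\lambda$.

For an affine function $L>0$, define
$$
\ell=\min_{\mathcal Y}L,\qquad
\|\phi\|_L=\max_{u\in\mathcal Y}\frac{|\phi(u)|}{L(u)},\qquad
K_L=\{\phi:-L\le\phi\le L\},\qquad V(L)=\operatorname{vol}(K_L).
$$
Two oracle calls test membership in $K_L$. Let $S_L=\{z\in\mathcal C:\langle L,z\rangle\le1\}$. The polar of $K_L$ is $K_L^\circ=\operatorname{conv}(S_L\cup-S_L)$.

Put $\Lambda=N^{20}\sqrt H$. Call $L$ *admissible* if $\ell\ge\Lambda$ and the gradient of $L$ has norm at most $H$.

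**Lemma 2.4 (Volume growth).** *If $0<L\le L'$, then $V(L')\ge(1+\|L'-L\|_L)\,V(L)$.*

**Lemma 2.5 (Centre).** *For admissible $L$, a routine with $N^{O(1)}H$ steps and $O(d)$ memory returns $c\in S_L$ with $\langle L,c\rangle=1$. Except with probability $2^{-N}$, both of the following hold:*
$$
\frac{V(L+\phi)}{V(L)}\ge1+n\langle\phi,c\rangle-3n^2\|\phi\|_L^2-7nN^{-17}
\quad\text{whenever }\|\phi\|_L\le\frac1n, \tag{2}
$$
$$
c+\tfrac1{2n}K_L^\circ\subset 2S_L. \tag{3}
$$

Playing $c$ would leave the volume unchanged to first order. To pay for the error terms in (2), the learner must do strictly better than $c$.

### 2.2 Gaining on the Centre

Fix an admissible $L$ and its centre $c$, and let $J=\lceil\log_2H\rceil$. For $0\le j\le J$, let $\zeta_j$ be uniform on $Z_j=K_L\cap2^{j/2}\ell\,\mathbb B$. Define
$$
\|\phi\|_{Z_j}=\max\Big\{\|\phi\|_L,\frac{\|\phi\|}{2^{j/2}\ell}\Big\},\qquad
\Sigma_j=\sum_{i=0}^{j}\mathbb E\,\zeta_i\zeta_i^\top,\qquad
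|\phi|_j^2=\phi^\top\Sigma_j^{-1}\phi .
$$
These matrices are never stored. The sum over $i$ makes the norms decrease:
$$|\cdot|_0\ge|\cdot|_1\ge\dots\ge|\cdot|_J.$$
This monotonicity matters, because a constant-factor loss at each level would accumulate to a power of $H$.

**Lemma 2.6 (Direction).** *Given $j$ and $h\in\mathbb R^n$, a routine with $N^{O(1)}2^j$ steps and $O(d)$ memory returns $s\in2S_L$ and $0\le\beta\le16n^3\|h\|_{Z_j}$. If (3) holds, then except with probability $2^{-N}$ the vector $w=\beta(c-s)$ satisfies*
$$
|\langle\phi,w-\Sigma_j^{-1}h\rangle|\le\beta\Big(N^{-11}|\phi|_j+\frac{\|\phi\|}{2^{j/2}\ell}\Big)
\quad\text{for all }\phi . \tag{4}
$$

Finer resolutions cost more, so Algorithm 1 applies them to more slowly varying inputs. Its rounds are numbered from its own start.

> **Algorithm 1: $\mathrm{Track}(L,c)$**
>
> **Parameters:** $\varepsilon=N^{-9}$, $\eta=N^3$, $\omega_j=J+1-j$, $m_j=\max\{1,2^j/N^8\}$.
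>
> 1. Maintain $A_t=a_1+\dots+a_t$ and, for $0\le j\le J$,
> $$U_j(t)=(1-2^{-j})U_j(t-1)+a_t,$$
> with $U_j(t)=0$ for $t\le0$. For $j\ge1$, put $h_j(t)=U_j(t)-U_{j-1}(t)$. This vector is known before round $t$.
> 2. Level $j\ge1$ divides time into windows $W_k=((k-1)m_j,km_j]$. Let $t_k=(k-2)m_j+2$. Run Lemma 2.6 on $h_j(t_k)$, doing an equal share of the work before each of the rounds $t_k,\dots,t_k+m_j-1$. Use its output as $w_j(t)$ for all $t\in W_k$. On $W_1$, the input and output are zero.
> 3. On round $t$, play $z_t=c-\eta\sum_{j=1}^J\omega_jw_j(t)$.
> 4. Stop after the first round $\tau$ with $\|A_\tau\|_L>\varepsilon$.

**Lemma 2.7 (Gain).** *In a run of at most $H$ rounds, $\|A_t\|_L\le2\varepsilon$ throughout. Each $z_t$ is a convex combination of $c$ and the returned points $s$, with weight at least $1/2$ on $c$. If all routines succeed and the stopping rule is met, then*
$$\langle A_\tau,c\rangle\ge N^{-16}/16 .$$

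### 2.3 The Recursive Policy

Computing a centre takes a small fraction of the horizon. A smaller instance of the same policy plays in the meantime.

> **Algorithm 2: $\mathrm{Learn}(H)$**
>
> If $H\le N^{44}$, always play $x_t=0$. Otherwise set $\lambda=\Lambda$ and $H'=\lfloor H/N^{44}\rfloor$, and repeat the following cycle until $H$ rounds have passed.
>
> 1. **Raise.** If the ledger is not positive, play $x_t=0$ in all remaining rounds. If its minimum lies in $(0,\Lambda)$, increase $\lambda$ by $\Lambda$. Let $L$ be the resulting ledger.
> 2. **Wait.** During the next $H'$ rounds, compute a centre $c$ for $L$. Take both $x_t$ and $y_t$ to be the real action of a fresh $\mathrm{Learn}(H')$ on $\mathcal X$. Let $F$ be the sum of $a_t$ over these rounds.
> 3. **Track.** If $\|F\|_L\le N^{-17}$, run $\mathrm{Track}(L,c)$ until it stops. Otherwise end the cycle.

We will show that a completed cycle never decreases the volume and that every raise at least doubles it. There can therefore be only a few raises.

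## 3 Projection-free COCO

**Assumption 3.1 (Feasible benchmark).** There is $x^\star\in\mathcal X$ with $g_t(x^\star)\le0$ for every $t$.

### 3.1 Algorithm Design and Analysis

We use the surrogate-cost method of Sinha and Vaze (2024), with restarts as in Wang et al. (2025). Keep the normalization $G=D=1$. Let $R\ge1$ be the bound of Theorem 2.3 for failure probability $\delta/T$.

> **Algorithm 3: Projection-free COCO**
>
> For phases $k=0,1,\dots$:
>
> 1. Run a fresh copy of the policy of Theorem 2.3 on $\hat f_t=(f_t+2^kg_t^+)/(1+2^k)$.
> 2. End the phase when the violation accumulated within it reaches $4R$.

Only $g_t(x_t)$ and subgradients of $f_t$ and $g_t$ at $x_t$ are needed.

**Theorem 3.2.** *Under Assumptions 2.1, 2.2 and 3.1, Algorithm 3 takes one step per round and stores $O(d\log T)$ numbers. With probability at least $1-\delta$, for every feasible $x^\star$,*
$$
\max\{\mathrm{Regret}_T(x^\star),\ \mathrm{CCV}_T\}\le GD\,\big(d+\log(T/\delta)\big)^{O(1)}\sqrt T .
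$$

### 3.2 The Regret Decomposition Inequality

At most $T$ copies are started, so with probability at least $1-\delta$ all of them meet their guarantee. Let $\Delta_k$ and $Q_k$ be the regret and violation within phase $k$. The surrogate subgradients have norm at most one, and $g_t^+(x^\star)=0$. Hence
$$
\Delta_k+2^kQ_k\le(1+2^k)R\le2^{k+1}R. \tag{5}
$$

### 3.3 Regret and CCV Bound

A completed phase has $Q_k\ge4R$, so (5) gives $\Delta_k\le-2^{k+1}R$. If $K$ is the last phase, then
$$
\mathrm{Regret}_T(x^\star)\le2^{K+1}R-\sum_{k<K}2^{k+1}R=2R.
$$
Since $\Delta_k\ge-T$, a completed phase has $2^{k+1}\le T$. There are thus at most $1+\log_2T$ phases. Also $g_t(x_t)\le g_t(x^\star)+1\le1$, so $Q_k\le4R+1$. It follows that
$$\mathrm{CCV}_T\le(4R+1)(1+\log_2T),$$
which proves Theorem 3.2. ∎

## 4 Conclusion

One linear optimization call per round, linear time and near-linear memory suffice for regret and CCV of order $\sqrt T$, up to a polynomial in $d$ and $\log T$. The best degree of that polynomial remains open, as does the existence of a deterministic policy with this guarantee. We have not treated bandit feedback or finite-precision arithmetic.

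# Appendix

## A Related Work

| Reference | Regret | CCV | Access to $\mathcal X$ | Memory |
|---|---|---|---|---|
| Sinha and Vaze (2024) | $\sqrt T$ | $\sqrt T$ | Projection | $d$ |
| Hazan and Kale (2012) | $T^{3/4}$ | n/a | LP | $d$ |
| Garber and Kretzu (2024) | $T^{3/4}$ | $T^{7/8}$ | LP | $d$ |
| Sarkar et al. (2026), Wang et al. (2025) | $T^{3/4}$ | $T^{3/4}$ | LP | $d$ |
| Projections simulated by cutting planes | $\mathrm{poly}(d)\sqrt T$ | $\mathrm{poly}(d)\sqrt T$ | LP | $\ge d^2$ |
| **This paper** | $\mathrm{poly}(d)\sqrt T$ | $\mathrm{poly}(d)\sqrt T$ | LP | $d$ |

*Table 1: Guarantees for general convex functions, with logarithmic factors omitted.*

**Projection-free OCO.** Faster rates are known under additional structure. Regret of order $\sqrt T$ is possible for oblivious linear costs (Kalai and Vempala, 2005), for polytopes with constants depending on their geometry (Garber and Hazan, 2016), and for strongly convex sets (Mhammedi, 2022). Hazan and Minasyan (2020) obtain $\mathrm{poly}(d)T^{2/3}$ for smooth costs.

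**Optimization with limited memory.** Woodworth and Srebro (2019) asked how oracle complexity depends on memory. The recursive cutting-plane method of Blanchard et al. (2023) can run in near-linear memory, but its query bound is then exponential in $d$.

**Borrowed tools.** The conic lifting comes from the connection between regret and Blackwell approachability (Abernethy et al., 2011). The body $L+K_L$ is a Macbeath region of the cone of nonnegative affine functions (Macbeath, 1952). Kapralov and Panigrahy (2011) use discounted sums at several time scales to profit from trends. Lemma 2.6 uses minibatch Frank–Wolfe (see Hazan and Luo, 2016). Interleaving copies to absorb a delay is due to Weinberger and Ordentlich (2002).

## B Proofs for the Low-Memory OCO Algorithm

The choice of $C_0$ ensures $n\le N/4$, $J+1\le N$ and $\log_2(1+3H)\le N$. It also makes $N$ larger than any absolute constant needed below.

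### B.1 Proof of Theorem 2.3

**Resources and success probability.** At most $O(\log T)$ nested instances are active. Each waiting instance stores $O(1)$ vectors. Only the deepest instance can be tracking, and it stores $O(J)$ vectors. The total memory is therefore $O(d\log T)$.

A centre computation is spread over $H'\ge H/(2N^{44})$ rounds. A level-$j$ computation is spread over $m_j\ge2^j/N^8$ rounds. Hence each round needs at most $M=N^{O(1)}$ steps.

At most $2NT$ routines are started. Each uses fresh randomness on an input fixed at its start. The guarantees (2) and (4) hold simultaneously for all $\phi$, so later choices of the adversary cannot affect them. All routines succeed except with probability $2NT2^{-N}\le\delta/2$. We work on this event. Feasibility of the actions holds regardless of it.

**Regret of Algorithm 2.** We prove by induction on $H$ that $\mathrm{Learn}(H)$ has regret at most $2N^{22}\sqrt H$ on every prefix. If $H\le N^{44}$, its regret is at most $H\le N^{22}\sqrt H$.

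Otherwise, consider a cycle that starts with a positive ledger. After the raising rule, $L$ is admissible. Put $\xi=N^{-19}$. By induction, the regret of the smaller instance against $\mathcal Y$ is at most
$$
2N^{22}\sqrt{H'}+H'/\sqrt H\le3\sqrt H\le\xi\Lambda .
$$
Thus $F\ge-\xi L$, and the same holds for each partial sum of $F$. During tracking, $\|F+A_t\|_L\le3\varepsilon<1$. The ledger therefore stays positive throughout the run.

A completed cycle falls into one of two cases.

*Case 1: $\|F\|_L>N^{-17}$.* Lemma 2.4, applied to $(1-\xi)L\le L+F$, gives
$$
V(L+F)\ge(1+N^{-17}-\xi)(1-\xi)^nV(L)\ge V(L).
$$

*Case 2: tracking runs and stops.* Apply (2) to $\phi=F+A_\tau$. By Lemma 2.7,
$$
\frac1n\Big(\frac{V(L+\phi)}{V(L)}-1\Big)\ge\frac{N^{-16}}{16}-N^{-17}-27n\varepsilon^2-7N^{-17}\ge0.
$$

So completed cycles do not decrease the volume. By Lemma 2.4, a raise at least doubles it, since the added constant exceeds the minimum of the ledger.

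The initial ledger is the constant $\Lambda$. After $k$ raises, the ledger is at most $(k+1)\Lambda+3H\le(k+1)(1+3H)\Lambda$. Comparing volumes gives
$$
k\le n\log_2(k+1)+n\log_2(1+3H).
$$
This fails at $k=N^2$, so $\lambda\le N^2\Lambda$ throughout. Passing from virtual to real actions costs at most $\sqrt H$. The regret is at most $N^{22}\sqrt H+\sqrt H$, which completes the induction.

**One step per round.** If $T<M$, any fixed action has regret at most $T\le\sqrt{MT}$. Otherwise divide time into blocks of $M$ rounds and play the origin in the first block. Assign later blocks alternately to two copies of $\mathrm{Learn}(\lceil T/M\rceil)$.

While the action of one copy is held fixed for a block, the other copy computes its next action at one step per round. A copy's feedback is the mean subgradient of its block. By convexity, the regret on every prefix is at most
$$
2M+4MN^{22}\sqrt{\lceil T/M\rceil}\le8N^{22}\sqrt{MT},
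$$
where $2M$ covers the first block and an incomplete last block. Since $M=N^{O(1)}$, the theorem follows. ∎

### B.2 Supporting Lemmata

**Lemma B.1.** *Let $L$ be admissible and $\iota\in(0,1)$.*

1. $\frac\ell3\mathbb B\subset K_L\subset6\ell\sqrt H\,\mathbb B$.
2. *Given $\phi$, we can maximize $\phi/L$ or $|\phi|/L$ over $\mathcal Y$, or $\langle\phi,\cdot\rangle$ over $S_L$, to additive error $\iota\|\phi\|_L$ in $O(\log(H/\iota))$ steps.*
3. *With $O(d)$ memory, we can sample within total variation $2^{-2N}$ of the uniform law on $K_L$ in $N^{O(1)}H$ steps, and on $Z_j$ in $N^{O(1)}2^j$ steps.*
4. *In any norm on $\mathbb R^n$, the average of $N^{O(1)}\iota^{-2}$ i.i.d. vectors of norm at most one is within $\iota$ of their mean, except with probability $2^{-2N}$.*

*Proof.* (1) The first inclusion follows from $\|(1,u)\|\le3$ on $\mathcal Y$. For the second, let $u_0$ minimize $L$ over $\mathcal X$. On $u_0+H^{-1/2}\mathbb B$ we have $L\le\ell+2\sqrt H\le3\ell$. Every $\phi\in K_L$ therefore satisfies $|\phi(u_0)|+H^{-1/2}\|\nabla\phi\|\le3\ell$. As $\|u_0\|\le1$,
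$$\|\phi\|\le|\phi(u_0)|+2\|\nabla\phi\|\le6\ell\sqrt H.$$

(2) Maximizing $\phi-bL$ decides whether $\max\phi/L\ge b$ and, if so, supplies a witness. Bisect over $|b|\le3\|\phi\|/\ell$. By part 1, this range has length at most $36\sqrt H\|\phi\|_L$. For $|\phi|/L$, repeat with $-\phi$. For $S_L$, use that it is the convex hull of $0$ and the points $(1,u)/L(u)$.

(3) We use Theorem 1.1 of Lovász and Vempala (2006). Suppose a convex body contains a ball of radius $r$ and lies in a ball of radius $\rho r$. From a starting law with density at most $\Gamma$ relative to the uniform law, hit-and-run comes within total variation $\theta$ of uniform in $O(n^2\rho^2\log(\Gamma/\theta))$ moves.

Start uniformly in $r\mathbb B$ with $r=\ell/3$, so that $\Gamma=\rho^n$ is valid. We can take $\rho=18\sqrt H$ for $K_L$ and $\rho=3\cdot2^{j/2}$ for $Z_j$.

A move draws a uniform point on a random chord through the current point. The density bound $\Gamma$ persists along the walk. Hence the current point has gauge at most $1-b$, except with probability $\Gamma nb$. In that case the chord has length at least $2br$. Bisection encloses it in an interval at most twice as long, and rejection sampling succeeds with probability at least $1/2$ per trial.

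Take $b=2^{-10N}/(\Gamma n)$ and allow $10N$ trials, returning $0$ if they all fail. Each move costs $N^{O(1)}$ steps. With $\theta=2^{-3N}$, a union bound over the fewer than $2^{3N}$ moves proves the claim.

(4) In an Auerbach basis, all coordinates lie in $[-1,1]$, and the norm is at most the sum of the absolute coordinates. Apply Hoeffding's inequality to each coordinate with accuracy $\iota/n$. ∎

**Lemma B.2.** *For all $j$ and $\phi$, we have $N^{-1/2}\|\phi\|_{Z_j}\le|\phi|_j\le2n\|\phi\|_{Z_j}$.*

*Proof.* Since $Z_i\subset Z_j$ for $i\le j$, every $z\in Z_j^\circ$ has $z^\top\Sigma_jz\le j+1\le N$. Cauchy–Schwarz gives the first inequality.

A convex body with mean zero and identity covariance lies in $\sqrt{n(n+2)}\,\mathbb B$ (Kannan et al., 1995, Theorem 4.1). Together with $\Sigma_j\succeq\mathbb E\zeta_j\zeta_j^\top$, this gives the second. ∎

**Lemma B.3.** *If $L>0$ and $b=\|\phi\|_L\le1/n$, then*
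$$V(L+\phi)+V(L-\phi)\ge(2-2n^2b^2)V(L).$$

*Proof.* Let $p(\zeta)=\max_{\mathcal Y}\zeta/L$ and
$$\chi(\zeta)=\mathbf 1\{\zeta\le L+\phi\}-\mathbf 1\{\zeta\le L-\phi\}.$$
The set $\{-L_2\le\zeta\le L_1\}$ is a translate of $K_{(L_1+L_2)/2}$. Expanding the product therefore gives
$$
\int\chi(\zeta)\chi(-\zeta)\,d\zeta=V(L+\phi)-2V(L)+V(L-\phi).
$$
The integrand has absolute value at most one. It vanishes unless both $p(\zeta)$ and $p(-\zeta)$ lie in $(1-b,1+b]$.

For $\alpha,\alpha'>0$, the set $\{p(\zeta)\le\alpha,\ p(-\zeta)\le\alpha'\}$ has volume $((\alpha+\alpha')/2)^nV(L)$. By inclusion–exclusion, the integrand is supported on a set of volume
$$
\big((1+b)^n-2+(1-b)^n\big)V(L)\le2n^2b^2V(L).
$$
The last step uses $e^x\le1+x+x^2$ for $|x|\le1$. ∎

### B.3 Proof of Lemma 2.4

Put $\phi=L'-L$, and assume $\phi\ne0$. Since $\phi\ge0$, the body $K_{L'}$ contains $K_L+\{b\phi:|b|\le1\}$.

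Measure lengths parallel to $\phi$ in units of $\phi$. Every such chord of $K_L$ has length at most $2/\|\phi\|_L$, and adding the segment lengthens it by $2$. Each chord thus grows by a factor of at least $1+\|\phi\|_L$. Integrating over the chords proves the claim. ∎

### B.4 Proof of Lemma 2.5

Put $\iota=N^{-17}$. For $\zeta$ uniform on $K_L$, Lemma B.1(2) finds a point $s=(1,u)/L(u)$ with $|\langle\zeta,s\rangle|\ge(1-\iota)\|\zeta\|_L$. Let $c$ be the running average of $N^{O(1)}$ independent copies of $s$, generated with the sampler of Lemma B.1(3). Parts 3 and 4 of that lemma give the stated cost. They also show that $c-\mathbb Es\in\iota K_L^\circ$, except with probability $2^{-N}$.

Let $\|\phi\|_L\le1/n$. Integrate in polar coordinates and use $\|\zeta\|_{L+\phi}\ge|\langle\zeta,s\rangle|/(1+\langle\phi,s\rangle)$. This gives
$$
\frac{V(L+\phi)}{V(L)}
=\mathbb E\Big(\frac{\|\zeta\|_L}{\|\zeta\|_{L+\phi}}\Big)^n
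\le(1-\iota)^{-n}\,\mathbb E(1+\langle\phi,s\rangle)^n .
$$
Here $(1-\iota)^{-n}\le1+2n\iota$. The last expectation is at most $1+n\langle\phi,\mathbb Es\rangle+n^2\|\phi\|_L^2\le3$. Consequently,
$$
\frac{V(L+\phi)}{V(L)}\le1+n\langle\phi,c\rangle+n^2\|\phi\|_L^2+7n\iota. \tag{6}
$$
Applying (6) to $-\phi$ and using Lemma B.3 proves (2).

Now let $\phi\ge0$ have norm $b=\|\phi\|_L=1/(4n^2)$. Lemma 2.4 and (6) give
$$n\langle\phi,c\rangle\ge b-n^2b^2-7n\iota\ge b/2.$$
By scaling, $\langle\phi,c\rangle\ge\|\phi\|_L/(2n)$ for every $\phi\ge0$.

Every $z\in c+K_L^\circ/(2n)$ therefore has $\langle\phi,z\rangle\ge0$ for all $\phi\ge0$. Since $\mathcal C$ is a closed convex cone, $z\in\mathcal C$. Also $\langle L,z\rangle\le2$, which proves (3). ∎

### B.5 Proof of Lemma 2.6

If $h=0$, return $\beta=0$ and $s=c$. Otherwise use Lemma B.1(2) to choose $\beta$ between $8n^3\|h\|_{Z_j}$ and $16n^3\|h\|_{Z_j}$. Put
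$$r=2^{-j/2}/\ell,\qquad P=2S_L+r\mathbb B\subset3Z_j^\circ.$$

For $\phi\in Z_j$, Lemma B.2 gives $|\langle\phi,\Sigma_j^{-1}h\rangle|\le4n^2\|h\|_{Z_j}$. Hence $\Sigma_j^{-1}h/\beta\in Z_j^\circ/(2n)$. Since $Z_j^\circ\subset K_L^\circ+r\mathbb B$, inclusion (3) shows that
$$z^\star=c-\Sigma_j^{-1}h/\beta\in P.$$

Run Frank–Wolfe over $P$, starting at $c$, on the function
$$
\Psi(z)=\tfrac12(z-z^\star)^\top\Sigma_j(z-z^\star),\qquad
\nabla\Psi(z)=\frac h\beta+\sum_{i\le j}\mathbb E\big[\langle\zeta_i,z-c\rangle\zeta_i\big].
$$
Put $\theta=N^{-22}$. Each random vector in the gradient has $Z_j$-norm at most $4$. By Lemma B.1, running averages of $N^{O(1)}$ fresh samples estimate the gradient within $\theta/100$ in that norm. The estimate has $Z_j$-norm $O(N)$, so Lemma B.1(2) minimizes it over $P$ within $\theta/100$. The resulting point minimizes the true linearization within $7\theta/100$.

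For $z,z'\in P$ we have $(z-z')^\top\Sigma_j(z-z')\le36N$. A Frank–Wolfe update with step size $\alpha$ therefore satisfies
$$
\Psi(z_{\rm new})\le(1-\alpha)\Psi(z)+0.07\,\alpha\theta+18N\alpha^2 .
$$
Take $\alpha=\theta/(100N)$. Initially $\Psi\le18N$, so $N^{O(1)}$ updates give $\Psi(z)\le\theta/2$. The total cost is $N^{O(1)}2^j$ steps, and the failure probability is at most $N^{O(1)}2^{-2N}\le2^{-N}$.

Maintain the iterate as $z=s+e$ with $s\in2S_L$ and $\|e\|\le r$, and return $s$. Then
$$w-\Sigma_j^{-1}h=\beta(z^\star-z+e),$$
and Cauchy–Schwarz proves (4). ∎

### B.6 Proof of Lemma 2.7

Put $\nu=\sqrt H/\ell\le N^{-20}$ and $\kappa_j=1-2^{-j}$.

**Feasibility.** By (1) and the stopping rule, $\|A_t\|_L\le\varepsilon+3/\ell\le2\varepsilon$. Summation by parts gives
$$U_j(t)=A_t-2^{-j}\sum_{1\le q<t}\kappa_j^{t-1-q}A_q.$$
Since $\|A_q\|_L\le\varepsilon$ for $q<t$, we get $\|h_j(t)\|_L\le2\varepsilon$.

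Also $\|U_j(t)\|\le3\cdot2^j$, so $\|h_j(t)\|/(2^{j/2}\ell)\le8\nu\le\varepsilon$. Thus $\|h_j(t)\|_{Z_j}\le2\varepsilon$, and every $\beta$ is at most $32n^3\varepsilon$. The total weight of the points $s$ in $z_t$ is at most
$$\eta N^2\cdot32n^3\varepsilon\le32/N\le1/2.$$

For the rest of the proof, suppose the routines succeed and the algorithm stops at $\tau\le H$.

**The ideal gain.** Define
$$
E_j=|U_j(\tau)|_j^2+(1-\kappa_j^2)\sum_{t<\tau}|U_j(t)|_j^2,\qquad \mathcal E=\sum_{j=0}^JE_j .
$$
Since $U_j(t)-a_t=\kappa_jU_j(t-1)$,
$$
E_j=\sum_{t\le\tau}\big(|U_j(t)|_j^2-|U_j(t)-a_t|_j^2\big)
=\sum_{t\le\tau}\big\langle a_t,\Sigma_j^{-1}(2U_j(t)-a_t)\big\rangle .
$$
The same identity holds for $U_{j-1}$ measured in $|\cdot|_j$. The resulting quantity is at most $E_{j-1}$, because $|\cdot|_j\le|\cdot|_{j-1}$. Subtracting gives
$$E_j-E_{j-1}\le2\sum_{t\le\tau}\langle a_t,\Sigma_j^{-1}h_j(t)\rangle.$$
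Multiply by $\omega_j$ and sum over $j$:
$$
\sum_{j=1}^J\omega_j\sum_{t\le\tau}\langle a_t,\Sigma_j^{-1}h_j(t)\rangle\ge\tfrac12\big(\mathcal E-(J+1)E_0\big). \tag{7}
$$

**Energy estimates.** For a sequence $\phi(t)$ and a set of times $\mathcal T$, write
$$[\phi]_{j,\mathcal T}=\Big(\sum_{t\in\mathcal T}|\phi(t)|_j^2\Big)^{1/2}.$$
We omit $\mathcal T$ when it is $\{1,\dots,\tau\}$. Put
$$v_j(t)=h_j(t+1)-h_j(t)=2^{1-j}U_{j-1}(t)-2^{-j}U_j(t).$$
The sequences $U_j,h_j,v_j$ vanish for $t\le0$. From $1-\kappa_j^2\ge2^{-j}$ and monotonicity of the norms,
$$
[U_j]_j\le\sqrt{2^j\mathcal E},\qquad[h_j]_j\le2\sqrt{2^j\mathcal E},\qquad[v_j]_j\le3\sqrt{2^{-j}\mathcal E}. \tag{8}
$$

For an interval $I=(b,e]\subset(0,\tau]$, let $a(I)=\sum_{t\in I}a_t$. For every level $i$,
$$
a(I)=U_i(e)-U_i(b)+2^{-i}\sum_{b\le t<e}U_i(t). \tag{9}
$$
Taking $i=J$ and using $\tau\le2^J$ gives $|A_\tau|_J\le2\sqrt{\mathcal E}$. Lemma B.2 and the stopping rule then give $\varepsilon<2\sqrt{N\mathcal E}$. Lemma B.2 and (1) also give $E_0\le36n^2\nu^2$. Hence
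$$
\mathcal E\ge\tfrac14N^{-19},\qquad\nu\le2N^{-21/2}\sqrt{\mathcal E},\qquad E_0\le144N^{-19}\mathcal E. \tag{10}
$$

**Sums over windows.** Call a set of integers, all at most $\tau$, *$m$-separated* if distinct elements differ by at least $m$. Averaging the identity $h_j(e)=h_j(b)+\sum_{b\le t<e}v_j(t)$ over $e-m<b\le e$ gives
$$
|h_j(e)|_j\le\sum_{e-m<t\le e}\Big(\frac{|h_j(t)|_j}{m}+|v_j(t)|_j\Big).
$$
If $\mathcal T$ is $m$-separated, these ranges are disjoint for $e\in\mathcal T$. For $m\le2^j$, Cauchy–Schwarz and (8) yield
$$
[h_j]_{j,\mathcal T}\le m^{-1/2}[h_j]_j+m^{1/2}[v_j]_j\le5\sqrt{2^j\mathcal E/m}. \tag{11}
$$
Now write $U_i=U_0+h_1+\dots+h_i$ and apply (11) to each $h_j$ with $m=2^j$. For every $2^i$-separated set $\mathcal T$, this gives
$$[U_i]_{i,\mathcal T}\le(1+5i)\sqrt{\mathcal E}.$$

Fix a level $j\ge1$ and write $m=m_j=2^i$, where $i\le j$. Truncate its windows at $\tau$, discard the empty ones, and choose any intervals $I_k\subset W_k$. Splitting by the parity of $k$ divides the left endpoints into two $m$-separated sets. The same holds for the right endpoints. By (8), the last terms of (9) have root sum of squares at most $\sqrt{\mathcal E}$. Therefore
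$$
\Big(\sum_k|a(I_k)|_j^2\Big)^{1/2}\le\big(2\sqrt2(1+5i)+1\big)\sqrt{\mathcal E}\le20N\sqrt{\mathcal E}. \tag{12}
$$

**The error from delay.** Replacing $h_j(t)$ by $h_j(t_k)$ on $W_k$ changes the inner sum in (7) by
$$
\sum_k\sum_{t\in W_k}\big\langle a_t,\Sigma_j^{-1}(h_j(t)-h_j(t_k))\big\rangle
=\sum_{q=0}^{2m-3}\sum_k\big\langle a(W_k\cap(t_k+q,\tau]),\,\Sigma_j^{-1}v_j(t_k+q)\big\rangle .
$$
Terms with $t_k+q\ge\tau$ are omitted, and the sum is empty when $m=1$. For each $q$, apply Cauchy–Schwarz in $k$ and use (12). Then apply Cauchy–Schwarz in $q$. Each time equals $t_k+q$ for at most two pairs $(k,q)$, so the absolute value of the error is at most
$$
20N\sqrt{\mathcal E}\cdot2\sqrt{m-1}\,[v_j]_j\le120N^{-3}\mathcal E. \tag{13}
$$
Here we used (8) and $m-1\le2^j/N^8$.

**The error from approximation.** Let $\beta_k$ be the scalar returned for window $k$. The times $t_k$ are $m$-separated, and $2^j/m\le N^8$. Lemma 2.6, Lemma B.2 and (11) give
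$$\Big(\sum_k\beta_k^2\Big)^{1/2}\le80N^{15/2}\sqrt{\mathcal E}.$$
Moreover, $\sum_k\|a(W_k)\|^2\le9m\tau\le9\cdot2^jH$.

Apply (4) with $\phi=a(W_k)$, and use Cauchy–Schwarz, (12) and (10). Replacing $\Sigma_j^{-1}h_j(t_k)$ by $w_j(t)$ changes the sum by at most
$$
80N^{15/2}\sqrt{\mathcal E}\,\big(20N^{-10}\sqrt{\mathcal E}+3\nu\big)\le2080N^{-5/2}\mathcal E. \tag{14}
$$

**Conclusion.** By (1), $\langle a_t,z_t\rangle=0$ on every round. Combine this with (7), (10), (13), (14) and $\sum_j\omega_j\le N^2$:
$$
\frac{\langle A_\tau,c\rangle}{\eta}
=\sum_{j=1}^J\omega_j\sum_{t\le\tau}\langle a_t,w_j(t)\rangle
\ge\Big(\frac12-72N^{-18}-2200N^{-1/2}\Big)\mathcal E\ge\frac{\mathcal E}4 .
$$
Since $\eta=N^3$ and $\mathcal E\ge N^{-19}/4$, we obtain $\langle A_\tau,c\rangle\ge N^{-16}/16$. ∎
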